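# The Cost of Removing Conservatism from Adaptive Output Feedback Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive output feedback model predictive control (MPC) enforces hard constraints through conservative error sets. We determine the worst-case cost of reducing this conservatism to a margin $\epsilon$, for discrete-time linear plants with constant unknown parameters, polytopic constraints and polytopic disturbances. A moving-window adaptive observer yields a scheme that satisfies the constraints whenever any causal controller satisfies them with margin $\epsilon$. For one unknown scalar parameter, fixed dimensions and bounded data, it uses $O(\epsilon^{-1}\log\epsilon^{-1})$ bits of memory and time exponential in that number. The exponent of $\epsilon^{-1}$ is optimal. For each $\alpha<1$, stable multivariable plants of a fixed order, depending on $\alpha$, require $\epsilon^{-\alpha}$ bits and time $2^{\epsilon^{-\alpha}}$, even when feasibility is known in advance. With state measurements, time polynomial in $1/\epsilon$ suffices. Deciding feasibility up to a margin is 2-EXPTIME-complete, already for stable single-input single-output plants of fixed order whose only unknown parameter is the actuator gain. These lower bounds are unconditional. The results concern constraint satisfaction under disturbances, not convergence.

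## I. Introduction

Model predictive control (MPC) keeps a system within hard constraints by predicting its state. When the model is uncertain and only outputs are measured, each prediction has to be surrounded by an error set, and these sets decide which problems the controller can accept. How much of this conservatism is avoidable? Could a better observer or a better tube remove it at reasonable cost? Does the absence of state measurements change the difficulty of the problem?

Tube methods handle an unmeasured state when the model is known [2], and an unknown model when the state is measured [3]. Dey, Dhar and Bhasin [1] treat both together, using an adaptive observer and two nested tubes, for single-input single-output (SISO) plants in observable canonical form. They leave disturbances, multivariable plants and the reduction of conservatism for future work. The first two are addressed in [4]. In [5], the tubes are updated by set-membership identification and no common stabilizing gain is needed. All these schemes rest on sufficient conditions, whose distance from the best possible controller is not quantified.

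Dynamic programming over information sets [6] has no conservatism, but its state is finite-dimensional only in special cases [7]. Known limits on computation [8] include hardness results for constrained reachability [9], coNP-completeness of verifying control invariance [10], and undecidability of the stability of a given MPC law [11]. They do not tell us what a nearly nonconservative adaptive controller must cost. Reif [12] proved doubly exponential lower bounds for games of incomplete information. Those games have discrete rules, whereas our dynamics are linear and all our sets are convex.

In this paper, we establish the following.

1. A finite-memory adaptive output feedback MPC succeeds whenever some causal controller succeeds with margin $\epsilon$ (Theorem 1).
2. For one unknown scalar parameter, fixed dimensions and bounded data, its memory and the logarithm of its running time are $\epsilon^{-1+o(1)}$. No smaller exponent works for all fixed orders (Theorem 2). Measuring the state reduces both quantities to $O(\log\epsilon^{-1})$.
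3. Feasibility up to a margin is 2-EXPTIME-complete in the SISO model of [1] with an additive disturbance, at fixed order and with only the actuator gain unknown (Theorem 3).

The lower bounds apply to running a controller as well as to certifying one. They use two mechanisms. To avoid revealing the unknown parameter, the disturbance must copy the control input, which is a worst-case form of the dual effect [13]. The copied input then writes bits into the set of possible hidden states, whose boundary stores almost $1/\epsilon$ of them.

The upper bound builds on knowledge-set games [12], finite-window abstractions [14] and completeness through robustness [15]. Its new step is Lemma 1.

*Notations:* $\|\cdot\|$ is the $\infty$-norm or its induced norm, and $\mathbb B$ is its unit ball. Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. For a nonnegative vector $w$, $|w|$ is the sum of its entries. EXPTIME and 2-EXPTIME are the classes of problems decidable in time $2^{p(k)}$ and $2^{2^{p(k)}}$, where $p$ is a polynomial and $k$ is the input length. Numbers are written in binary.

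## II. Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t,\qquad C=[\,I_q\;\;0\,],\tag{1}$$

$$x_t\in\mathcal X,\qquad u_t\in\mathcal U\qquad\forall t\ge0,\tag{2}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d_t\in\mathcal D$ and $x_0\in\mathcal X_0$.

**Assumption 1.** The matrix $\psi=[A\;\;B]$ is constant and lies in the convex hull $\Psi$ of $L$ known rational matrices.

**Assumption 2.** The sets $\mathcal X,\mathcal U,\mathcal D,\mathcal X_0$ are nonempty compact rational polytopes given by inequalities, and the first three contain the origin. A known $R\ge1$ bounds the norms of the elements of these sets and of $\Psi$.

The case $L=2$ is that of one unknown scalar parameter.

A *controller* is any map from output histories $(y_0,\dots,y_t)$ to $\mathcal U$. It is *safe* if (2) holds for all $\psi\in\Psi$, all $x_0\in\mathcal X_0$ and all disturbances. It has *$b$ bits of memory* if it can be written as $\zeta_t=f_t(\zeta_{t-1},y_t)$, $u_t=g_t(\zeta_t)$, with $\zeta_t$ taking at most $2^b$ values.

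An instance is *feasible* if it has a safe controller. For $0<\epsilon\le1$, it is *$\epsilon$-feasible* if it remains feasible when $\mathcal X,\mathcal D,\mathcal X_0$ are replaced by

$$\mathcal X\ominus\epsilon\mathbb B,\qquad\mathcal D\oplus\epsilon\mathbb B,\qquad\mathcal X_0\oplus\epsilon\mathbb B.\tag{3}$$

The *margin problem* is to decide whether an instance is $\epsilon$-feasible or infeasible, given $\epsilon$ and the promise that one of the two holds.

## III. Adaptive Observer with a Moving Window

Put $\delta=\epsilon/(6R)$, $H=\lceil8R/\epsilon\rceil$ and

$$\mathcal X'=\mathcal X\ominus\epsilon\mathbb B,\qquad\mathcal X_0'=\mathcal X_0\oplus\epsilon\mathbb B,\qquad\mathcal D'=\mathcal D\oplus\tfrac\epsilon2\mathbb B.$$

Choose finite $\delta$-nets $\Psi_\delta\subset\Psi$ and $\mathcal U_\delta\subset\mathcal U$. A grid on the convex weights gives $\Psi_\delta$ with at most $(LR/\delta+2)^{L-1}$ elements. Inputs are taken from $\mathcal U_\delta$, and each output is rounded to a nearest point $\bar y_t$ of $\delta\mathbb Z^q$.

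An *explanation by $\psi$ at time $t$* is a sequence $\chi_s$, $\max(0,t-2H)\le s\le t$, such that within this window

$$\chi_s\in\mathcal X',\qquad C\chi_s=\bar y_s,\qquad\chi_{s+1}-A\chi_s-Bu_s\in\mathcal D'.\tag{4}$$

If the window contains time $0$, we also require $\chi_0\in\mathcal X_0'$.

Let $S_t$ be the set of $\psi\in\Psi_\delta$ that have had an explanation at every time up to $t$. The observer state $\zeta_t$ consists of $S_t$, the data in the current window, and $\min(t,2H+1)$. It is updated by solving one linear program per model.

Explanations at different times need not agree. The next lemma shows that they can be joined at a small cost.

**Lemma 1.** Let $\psi\in S_t$, and let $\chi^0$ be an explanation by $\psi$ at time $t$. There is a sequence $\chi_0,\dots,\chi_t$ with $\chi_0\in\mathcal X_0'$ and $\chi_t=\chi^0_t$ that satisfies (4) on the whole interval $[0,t]$, with $\mathcal D'$ replaced by $\mathcal D\oplus\frac{3\epsilon}4\mathbb B$.

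*Proof.* Let $t_k=t-kH$, and choose an explanation $\chi^k$ at time $t_k$ for each $k\ge1$ with $t_k>0$. Consider only times $s\ge0$. Set $\chi=\chi^0$ on $[t_1,t_0]$. For these $k$, on $[t_{k+1},t_k]$, set

$$\chi_s=\omega_s\chi^{k-1}_s+(1-\omega_s)\chi^k_s,\qquad\omega_s=(s-t_{k+1})/H.$$

Both explanations are defined there, and the pieces agree at their endpoints. Convexity preserves the conditions involving $\mathcal X'$, $\mathcal X_0'$ and the outputs. The residual $\chi_{s+1}-A\chi_s-Bu_s$ is a convex combination of two points of $\mathcal D'$, plus $(\chi^{k-1}_{s+1}-\chi^k_{s+1})/H$. The last term has norm at most $2R/H\le\epsilon/4$. ∎

## IV. Adaptive Output Feedback MPC

### A. Admissible inputs and the control law

Call $u\in\mathcal U_\delta$ *admissible* at $\zeta_t$ if

$$\{A\chi_t+Bu\}\oplus\mathcal D'\subseteq\mathcal X'\tag{5}$$

for every $\psi\in S_t$ and every explanation $\chi$ by $\psi$ at time $t$. This is checked by linear programming, and is vacuous if $S_t$ is empty.

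Consider the finite game in which an opponent supplies outputs from $\delta\mathbb Z^q\cap R\mathbb B$ and the controller must keep supplying admissible inputs. Its winning set $\mathcal W$ is found by repeatedly deleting observer states at which no admissible input keeps all successors among the remaining states. For $\zeta\in\mathcal W$, let $\mathcal U(\zeta)$ be the nonempty set of admissible inputs whose successors all lie in $\mathcal W$.

**Algorithm 1.**

- *Offline:* Compute $\mathcal W$. Reject the instance if $\mathcal X_0'\not\subseteq\mathcal X'$, or if some initial output gives $\zeta_0\notin\mathcal W$.
- *Online:* Update $\zeta_t$ and apply an input from $\mathcal U(\zeta_t)$. The choice may minimize any predictive cost computed from $\zeta_t$.

### B. Recursive feasibility and completeness

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 accepts every $\epsilon$-feasible instance. On every accepted instance it is recursively feasible and safe. It uses

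$$b=O\!\left((8LR^2/\epsilon)^{L-1}+(m+q)\frac R\epsilon\log\frac{2R}\epsilon\right)$$

bits of memory. Its time, offline and per step, is $2^{O(b)}$ times a polynomial in the input length. In particular, the margin problem is in 2-EXPTIME.

For $L=2$ and fixed $n,m,R$, this gives $b=O(\epsilon^{-1}\log(2/\epsilon))$. If in addition the state is measured ($q=n$), then $b=O(\log(2/\epsilon))$ suffices, and the time is polynomial in $1/\epsilon$ and the input length.

*Proof. Safety.* Let $\bar\psi=[\bar A\;\;\bar B]\in\Psi_\delta$ be within $\delta$ of the true $\psi$, and put $\bar x_t=x_t+C^T(\bar y_t-y_t)$. Then $C\bar x_t=\bar y_t$ and $\bar x_0\in\mathcal X_0'\subseteq\mathcal X'$.

Suppose $\bar x_0,\dots,\bar x_t$ satisfy (4) for $\bar\psi$, and $\zeta_t\in\mathcal W$. Then $x_t\in\mathcal X$ and $\bar\psi\in S_t$. Moreover,

$$\|\bar x_{t+1}-\bar A\bar x_t-\bar Bu_t-d_t\|\le\delta R+\delta+R\delta\le\epsilon/2.$$

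By (5), $\bar x_{t+1}\in\mathcal X'$. Hence $\bar y_{t+1}$ is a permitted move of the opponent, and $\zeta_{t+1}\in\mathcal W$. Induction gives safety and recursive feasibility.

*Completeness.* Let $\mathcal C$ be safe for the sets (3), so that $\mathcal X_0'\subseteq\mathcal X'$. In the game, play the rounding to $\mathcal U_\delta$ of $\mathcal C(\bar y_0,\dots,\bar y_t)$. Rounding changes $Bu_t$ by at most $\epsilon/6$.

Take any $\psi\in S_t$ and any explanation at time $t$. The sequence from Lemma 1 is a closed-loop trajectory under $\mathcal C$ with disturbances in $\mathcal D\oplus\epsilon\mathbb B$. It remains one when extended by any point of the left side of (5). That point therefore lies in $\mathcal X'$. All inputs played are admissible, so the instance is accepted.

*Cost.* The bound on $b$ counts one bit per model and the data in the window. The game is solved in time polynomial in its size.

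If $q=n$, an explanation can only be the rounded state sequence. Membership in $S_t$ is then a conjunction of convex conditions on $\psi$, one for each transition. For $L=2$, $S_t$ is thus an interval of the grid. Its two endpoints and $\bar y_t$ suffice as observer state. ∎

## V. Lower Bounds on Memory and Computation

### A. A game on a circular tape

A *ring machine* is a finite set $\Delta$ of moves. Each move $\tau$ has control states $\mathrm{from}(\tau)$ and $\mathrm{to}(\tau)$, a label $\mathrm{bit}(\tau)\in\{\pm1\}$, and symbols $\mathrm{read}(\tau),\mathrm{write}(\tau)$ from a finite alphabet. A fixed move $\tau_{-1}$ starts the play.

In round $i\ge0$ of the game of size $M\ge2$, Opponent announces $\beta_i\in\{\pm1\}$. Player must then choose a move $\tau_i$ with

$$\mathrm{from}(\tau_i)=\mathrm{to}(\tau_{i-1}),\qquad\mathrm{bit}(\tau_i)=\beta_i,\tag{6}$$

$$\mathrm{read}(\tau_i)=\mathrm{write}(\tau_{i-M})\quad\text{if }i\ge M.\tag{7}$$

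Player wins by continuing forever. Our machines offer every move of round $0$ with both labels, so $\beta_0$ is irrelevant.

**Lemma 2.** There are ring machines $\mathcal M_1,\mathcal M_2$ and an EXPTIME-hard language $\mathcal L$, not decidable in time $2^k$ on words of length $k$, with the following properties.

(a) Deciding from the binary expansion of $M$ whether Player wins on $\mathcal M_1$ is 2-EXPTIME-hard, and cannot be done in time $2^{M/2}$.

(b) Player wins on $\mathcal M_2$ for every $M$. Under every winning strategy, $\tau_M$ tells whether $\beta_1\cdots\beta_{M-1}\in\mathcal L$, and $\mathrm{read}(\tau_{M+i})=\beta_i$ for $1\le i<M$.

*Proof.* We use two standard results.

- For space-constructible $S(k)\ge k$, a language decidable in time $2^{O(S(k))}$ is decided by an alternating machine that uses space $O(S(k))$ and halts on all branches [16].
- For $S(k)=k$ and $S(k)=2^k$, some language is decidable in time $2^{O(S(k))}$ but not in time $2^{S(k)}$ (time hierarchy [17]).

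Taking disjoint unions with padded complete languages, we may assume that these two languages are EXPTIME-hard and 2-EXPTIME-hard, respectively. Call them $\mathcal L$ and $\mathcal L'$.

A ring machine writes a special marker in round $0$ and never again. It ignores the symbols read until it reads the marker, and it has no move that reads the marker a second time. If Player claims to read it before round $M$, then (7) makes Player lose in round $M$. The machine thus has a circular tape of exactly $M$ cells.

On this tape it simulates an alternating machine in the usual way, one sweep per step, with a larger alphabet absorbing constant factors in space. Player makes the existential choices, and the bits $\beta_i$ make the universal ones. Acceptance leads to an endless loop, and rejection to a state without moves.

The machine $\mathcal M_1$ counts its cells in binary, obtaining a word $1v$, and runs the alternating decider for $v\in\mathcal L'$. If $v$ has length $k$, then $2^k\le M<2^{k+1}$. This proves (a).

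The machine $\mathcal M_2$ writes $\beta_1,\dots,\beta_{M-1}$ in its first sweep. In round $M$, Player chooses between running the decider for $\mathcal L$ and the decider for its complement. Exactly the correct choice wins. This proves (b). ∎

### B. A delay line in few dimensions

Fix a ring machine and an integer $J\ge1$. For the rest of this section, constants depend only on these two. Put

$$h=\lceil(10M)^{1/J}\rceil,\qquad\rho=1-1/M,\qquad\delta=c_1/(h^2M),$$

where $c_1>0$ is small. This $\delta$ is unrelated to that of Section III.

Let $G_0$ be $\rho$ times the block-diagonal matrix formed by the scalar $1$ and the plane rotations through $2\pi/h^j$, $j=1,\dots,J$. Let $g\in\mathbb R^{2J+1}$ have the first unit vector in each block. Expanding the cosines shows that there is a linear functional $\lambda_0$, with coefficients $O(h^2)$, such that

$$\lambda_0(G_0^kg)=\rho^{k-M}\Big[1-\frac{h^2}8\sum_{j=1}^J\Big(1-\cos\frac{2\pi(k-M)}{h^j}\Big)\Big].\tag{8}$$

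Let $G$ and $\lambda$ be rational approximations of $G_0$ and $\lambda_0$, within $\delta$ in each entry and with the same block structure. For small $c_1$, every block of $G$ is a Euclidean contraction.

**Lemma 3.** Fix a constant $c_0$ and take $c_1$ small enough. Let $\|\xi_j\|\le2$ and $\mu_j\in[0,1]$, with $\xi_j=0$ and $\mu_j=0$ for $j<0$. Suppose that

$$\|\xi_j-G(\xi_{j-1}+\mu_{j-1}g)\|\le c_0\delta\qquad(0\le j\le i).$$

Then $\lambda(\xi_i)\le\mu_{i-M}+0.1$. If $\mu_j=0$ for all $j\ne i-M$, then also $\lambda(\xi_i)\ge\mu_{i-M}-0.1$.

*Proof.* Since $\|G_0\|_2=1-1/M$, unrolling the recursion gives

$$\lambda(\xi_i)=\sum_{k=1}^i\lambda_0(G_0^kg)\,\mu_{i-k}+O(h^2M\delta).$$

The error is below $0.05$ for small $c_1$, and the weight at $k=M$ is $1$.

Suppose $h^J$ does not divide $k-M$, and take the least $j$ such that $h^j$ does not divide it. The $j$th term of the sum in (8) is at least $1-\cos(2\pi/h)\ge8/h^2$, so the weight is nonpositive. The remaining weights, at $k=M+lh^J$ with $l\ge1$, sum to at most $\sum_{l\ge1}e^{-10l}<0.05$. ∎

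### C. The plant and the constraints

The unknown parameter is $\theta\in[0,1]$. The input is $u=(a,\sigma)$, where $a\in\mathbb R^\Delta$, $a\ge0$, $|a|\le1$ and $\sigma\in[0,1]$. The unit vector indexed by $\tau$ represents the move $\tau$. Define

$$s_t=\sigma_t+\theta|a_t|.$$

The disturbance has components $w\in\mathbb R^\Delta$, $\nu,\pi\in\mathbb R$ and, for each tape symbol $z$, $\xi^z\in\mathbb R^{2J+1}$ and $\mu^z\in\mathbb R$. They range over the polytope

$$w\ge0,\qquad|w|\le1,\qquad-1\le\nu\le1,\qquad0\le\pi\le1-w^\tau\;\;\forall\tau,$$

$$\|\xi^z\|\le2|w|,\qquad0\le\mu^z\le\sum_{\mathrm{write}(\tau)=z}w^\tau.\tag{9}$$

The matrix $A$ is a nilpotent block shift with four blocks, which is the observable canonical form of [4], [5]. The state therefore consists of scalar chains of four cells. Contents move from cell 4 to cell 1, which is an output. There are two kinds of chains.

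- *Storage chains.* Each component of $a_t,\nu_t,s_t,\pi_t,\xi^z_t$ enters cell 4 of its own chain. At time $t$, cells 4, 3 and 2 hold its values at times $t-1$, $t-2$ and $t-3$. Cell 1 receives an additional independent disturbance in $[-2,2]$, which can cancel whatever arrives there.
- *Measurement chains.* These supply the following components of $y_{t+1}$:

$$\theta a_t+w_t,\qquad\nu_t,\qquad\xi^z_t-G(\xi^z_{t-1}+\mu^z_{t-1}g).\tag{10}$$

The terms with index $t$ in (10) enter cell 1, and the term with index $t-1$ enters cell 2 one step earlier.

This defines $B=B_0+\theta B_1$ and $\mathcal D$. The initial state is known. It is zero, except that the stored $a_{-1}$ represents $\tau_{-1}$.

With $i=t-2$, the set $\mathcal X$ is defined by

$$s_{t-1}\le|a_{t-1}|+\tfrac1{100K},\tag{11a}$$

$$\pi_i\le\tfrac1{100}+Ks_{t-1},\tag{11b}$$

$$a^\tau_{i-1}+a^{\tau'}_i\le\tfrac32+Ks_{t-1}\quad\text{if }\mathrm{to}(\tau)\ne\mathrm{from}(\tau'),\tag{11c}$$

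$$a^\tau_i-\mathrm{bit}(\tau)\,\nu_{i-1}\le\tfrac32+Ks_{t-1}\quad\text{for all }\tau,\tag{11d}$$

$$a^\tau_i+\lambda(\xi^z_i)\le\tfrac32+Ks_{t-1}\quad\text{if }\mathrm{read}(\tau)\ne z,\tag{11e}$$

together with a box that exceeds all reachable states by $1$.

Here $K=\Theta(h^2/\delta)$ is chosen so that the left sides of (11b)–(11e) never exceed $K\delta$. For a small constant $c_2>0$, let

$$\epsilon=c_2/K=\Theta(M^{-1-4/J}).\tag{12}$$

The dimensions and $R$ do not depend on $M$, and the origin is interior to $\mathcal X$. The instance is computable in time polynomial in $\log M$.

### D. Equivalence with the game

**Lemma 4.** If Player wins the game of size $M$, the instance is $\epsilon$-feasible. Conversely, every safe controller gives a winning strategy. To obtain it, feed the controller the values $(a_t,\beta_{t+1},0)$ for (10) and zero for all other outputs, and let $\tau_t$ index the largest entry of $a_t$.

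*Proof. From a strategy to a controller.* Split each disturbance in (3) into a part in $\mathcal D$ and a part in $\epsilon\mathbb B$. Call the trajectory generated by the first parts, the applied inputs and the nominal initial state *ideal*. Since $A^4=0$, the actual state is within $4\epsilon$ of the ideal one. The inequalities (11) have coefficients $O(K)$. For small $c_2$, it therefore suffices that the ideal state satisfies (11a) with slack $1/(100K)$ and the other inequalities with slack $1/200$.

The controller takes $\beta_t$ to be the sign of the measured $\nu_{t-1}$, breaking ties arbitrarily. It lets $a_t$ represent the move $\tau_t$ of the winning strategy.

Let $I_t$ be the set of parameters in $[0,1]$ for which some $\mathcal D$-valued disturbance gives ideal outputs within $4\epsilon$ of all measurements up to time $t$. This set is compact and contains $\theta$. The controller applies

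$$\sigma_t=1-\max I_t.$$

Then $0\le s_t\le1=|a_t|$, which gives (11a). By (6), the left sides of (11c) and (11d) are at most $1+4\epsilon$. The inequalities (11b) and (11e) hold with the required slack if $i<0$ or $s_{i+1}\ge\delta$.

In the remaining case, $\theta<\delta$ and some $\theta'>1-\delta$ lies in $I_{i+1}$. Mark its disturbance with primes. The two ideal output sequences differ by at most $8\epsilon$. For $j\le i$ and small $c_2$, the first component of (10) gives

$$\|w_j-w_j'-(\theta'-\theta)a_j\|_1\le\delta.$$

Summing the entries and using $|w_j|\le1$, we obtain

$$|w_j'|\le3\delta,\qquad\|w_j-a_j\|_1\le6\delta.\tag{13}$$

Hence $\pi_i\le6\delta$, which gives (11b).

By (9) and (13), the primed $\xi^z_j$ and $\mu^z_j$ are $O(\delta)$. The third component of (10) is therefore $O(\delta)$ for the primed disturbance, and so also for the true one. Lemma 3 applies and gives $\lambda(\xi_i^z)\le\mu^z_{i-M}+0.1$.

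If $\tau\ne\tau_i$, the left side of (11e) is at most $1.1$. If $\tau=\tau_i$, then either $i<M$, or $z\ne\mathrm{write}(\tau_{i-M})$ by (7). In both cases $\mu^z_{i-M}\le6\delta$, and the left side is at most $1.1+6\delta$.

*From a controller to a strategy.* The stated outputs are produced by both of the following, with the storage outputs cancelled, $\nu_t=\beta_{t+1}$, and $\xi^z=0$, $\mu^z=0$:

- $\theta=1$, $w_t=0$ and $\pi_t=0$;
- $\theta=0$, $w_t=a_t$ and $\pi_t=1-\max_\tau a_t^\tau$.

The controller applies the same inputs in both cases. In the first, (11a) forces $\sigma_t\le1/(100K)$. In the second, therefore, $Ks_t\le0.01$, and (11b) forces $a_t^{\tau_t}\ge0.98$. Then (11c) and (11d) force (6), apart from the irrelevant label in round $0$.

Suppose (7) fails in round $i$, and put $z=\mathrm{write}(\tau_{i-M})$. Modify the second case by taking $\mu^z_{i-M}=0.98$ and $\xi^z_j=0.98\,G^{j-i+M}g$ for $j>i-M$. This satisfies (9), since $\|\xi_j^z\|\le1\le2|w_j|$, and it leaves the outputs unchanged. By Lemma 3, the left side of (11e) for $\tau_i$ is at least $1.86$. The right side is at most $1.51$, a contradiction. ∎

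### E. The optimal exponent

**Theorem 2.** For every $\alpha<1$ there are fixed dimensions and a fixed $R$ for which the following hold, with $L=2$, a known initial state, and a known nilpotent $A$ in multivariable observable canonical form.

(a) The margin problem is 2-EXPTIME-complete, and no algorithm solves it in time $2^{\epsilon^{-\alpha}}$ times a polynomial in the input length.

(b) There is a family of $\epsilon$-feasible instances, with $\epsilon\to0$, on which every safe controller needs at least $\epsilon^{-\alpha}$ bits of memory for small $\epsilon$.

(c) No algorithm that reads an instance of this family and then acts as a safe controller, with rational inputs and outputs, always produces its first $\lceil1/\epsilon\rceil$ inputs within total time $2^{\epsilon^{-\alpha}}$ for all small $\epsilon$.

*Proof.* Choose $J$ with $\alpha<J/(J+4)$. By (12), $\epsilon^{-\alpha}=o(M)$, and $M<1/\epsilon$ for small $c_2$. Part (a) follows from Lemmas 2(a) and 4, with membership given by Theorem 1.

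For (b) and (c), use $\mathcal M_2$, whose instances are all $\epsilon$-feasible. Drive a safe controller as in Lemma 4, with $\beta_i=1$ for $i\ge M$. From time $M$ on, each output is determined by the preceding input. The memory $\zeta_M$ thus determines all later moves. By Lemma 2(b), these moves spell out $\beta_1,\dots,\beta_{M-1}$. Hence $\zeta_M$ takes at least $2^{M-1}$ values, which proves (b).

The same experiment, stopped after the move $\tau_M$, decides $\mathcal L$ on words of length $M-1$. An algorithm violating (c) would do so in time $2^{o(M)}$, contradicting Lemma 2. ∎

**Remark 1.** Both uncertainties are needed in these instances. If $\theta$ is known, a constant input with $|a|=1$ and $\sigma=1-\theta$ is safe. If the state is measured, $s_0$ reveals $\theta$, and the same input is safe from time $1$ on.

**Remark 2.** Part (c) rules out every scheme whose offline and online computations take time polynomial in $1/\epsilon$, whatever observer and tubes it uses. Unlimited offline computation is unlikely to help. Safe controllers with description length and time per step polynomial in $1/\epsilon$ would give polynomial-size circuits for $\mathcal L$, and hence for all of EXPTIME.

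## VI. Single-Input Single-Output Plants

With one input and one output, the moves must be sent serially. We obtain the same complexity class, but no sharp exponent.

**Theorem 3.** There are a fixed order $n$ and a constant $c>0$ for which the following holds. Consider SISO instances in the observable canonical form of [1], with a known Schur matrix $A$, a known initial state, and $B=\gamma B_0$, where only $\gamma\in[1,3]$ is unknown. Let $\mathcal X,\mathcal U,\mathcal D$ contain the origin in their interiors. Then parts (a)–(c) of Theorem 2 hold for this class, with $R$ allowed to vary and $\epsilon^{-\alpha}$ replaced by $(R/\epsilon)^c$.

Since $A$ is known and stable, these plants have a common quadratic Lyapunov function, as assumed in [1]. In this section, constants depend only on the ring machine.

### A. Serial form of the game

Put $\ell=2|\Delta|+5$. The *code* of a move $\tau$ is the word of length $\ell$ made of, in order:

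- $|\Delta|+3$ entries $+1$;
- one entry $-1$;
- $|\Delta|$ entries indexed by the moves, equal to $+1$ at $\tau$ and $-1$ elsewhere;
- one entry $-1$.

Its mean is $\bar m=3/\ell$. Let $o(\tau)\in\{0,\dots,\ell-1\}$ be the position of its isolated $+1$. In a concatenation of codes, a code can occur only at an aligned position.

Consider sign sequences $\bar u_s,\bar e_s$ for $s\ge-\ell$. On negative times, $\bar u$ is the code of $\tau_{-1}$ and $\bar e=1$. Opponent's bits are $\beta_i=\bar e_{i\ell}$.

A *rule* is a pair $(U,E)$ of sign words of length $2\ell$, possibly with a lag $k$. It is *triggered* at time $s\ge\ell$ if $(\bar u,\bar e)$ equals $(U,E)$ on $[s-2\ell,s-1]$. For a rule with a lag, we also require $s\ge k$ and $\bar u_{s-k}=\bar e_{s-k}=1$. We take all rules of the following two kinds.

- *No lag.* The word $U$ starts with the code of some $\tau$. Its second half is not the code of any $\tau'$ with $\mathrm{from}(\tau')=\mathrm{to}(\tau)$ and $\mathrm{bit}(\tau')=E_{\ell+1}$.
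- *Lag $k=(M+1)\ell-o(\tau')$.* The word $U$ ends with the code of some $\tau$ with $\mathrm{read}(\tau)\ne\mathrm{write}(\tau')$.

The number of rules is constant. A legal play triggers no rule. Conversely, if $\bar e_s=1$ whenever $\ell\nmid s$ and no rule is triggered, induction on the rounds shows that $\bar u$ spells a legal play.

### B. The plant and the constraints

Choose

$$\delta=\frac1{1000\ell},\qquad K=\frac{45\ell}{\bar m\delta},\qquad\Lambda=\Big\lceil\frac{16\ell K}\delta\Big\rceil,\qquad\kappa=\frac{16\ell}\Lambda,\qquad\rho=1-\frac\delta{\Lambda+(M+1)\ell}.$$

Then $K\kappa\le\delta$, and only $\rho$ depends on $M$.

Let $u_t\in[-1,1]$ and $v_t=\gamma u_t$. The disturbances satisfy $w_t\in[-2,2]$ and $0\le\mu_t\le2+w_t$. The output is

$$y_{t+1}=v_t+w_t,$$

and we write $e_t=w_t-v_t$. The state holds the last $\Lambda+2\ell$ values of $v$ and $w$, and the three sums

$$\xi^{(p)}_t=\sum_{j=1}^t\rho^jj^p\mu_{t-j},\qquad p=0,1,2.$$

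These sums obey a stable linear recursion.

The initial state stores $v=\bar u$ and $e=1$ on $[-\ell,-1]$, and $v=\bar m$ and $e=0$ at earlier times. Define the following affine functions of the state:

$$\Gamma_t=\frac1\Lambda\sum_{j=1}^\Lambda v_{t-j},\qquad\Sigma_t=K(\Gamma_t-\bar m),\qquad\lambda_{k,t}=\sum_{j=1}^t\rho^j\big(1-(j-k)^2\big)\mu_{t-j}.$$

The only positive weight in $\lambda_{k,t}$ is at $j=k$. Hence $\lambda_{k,t}\le2+w_{t-k}$ for $t\ge k$, and $\lambda_{k,t}\le0$ otherwise.

For each rule, with $s=t-\Lambda$, put

$$\phi_t=\sum_{j=1}^{2\ell}\big[(1-U_jv_{s-2\ell-1+j})+(1-E_je_{s-2\ell-1+j})\big]+(4-\lambda_{k+\Lambda,t}),$$

omitting the last term if the rule has no lag. The constraints are

$$\Gamma_t\le3\bar m+2\kappa,\tag{14a}$$

$$|e_{t-\Lambda-1}|\le1+7\delta+\Sigma_t,\tag{14b}$$

$$\phi_t+\Sigma_t\ge\tfrac12\quad\text{for every rule},\tag{14c}$$

together with a box of size $M^{O(1)}$ that exceeds all reachable states by $1$.

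### C. Equivalence with the game

**Lemma 5.** Every safe controller gives a winning strategy. If Player wins, some controller satisfies all constraints with a constant positive slack, even with output errors of size $\delta$.

*Proof. From a controller to a strategy.* Let $\bar e_{i\ell}=\beta_i$, and $\bar e_t=1$ at other times. Feed the controller

$$y_{t+1}=2u_t+\bar e_t(2-|u_t|).\tag{15}$$

This output is possible for every $\gamma\in[1,3]$, with $w_t=(2-\gamma)u_t+\bar e_t(2-|u_t|)$.

For $\gamma=3$ and $t\ge\Lambda$, (14a) bounds the mean of the last $\Lambda$ inputs by $\bar m+\kappa$. For $\gamma=1$, therefore, $\Sigma_t\le\delta$. Also $|e_t|=2-|u_t|$ in this case, so (14b) forces $|u_t|\ge1-8\delta$. Put $\bar u_t=\mathrm{sign}\,u_t$.

Suppose a rule is triggered at time $s$, and keep $\gamma=1$. If the rule has a lag $k$, then $w_{s-k}=2$. Take $\mu_{s-k}=4$ and all other $\mu$ zero, which does not affect the outputs. Since $\rho^{k+\Lambda}\ge1-\delta$, at $t=s+\Lambda$ we have

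$$\phi_t+\Sigma_t\le16\ell\delta+4\delta+\delta<\tfrac12.$$

This contradicts (14c). So $\bar u$ spells a legal play against every choice of the bits.

*From a strategy to a controller.* The controller sends the codes of the winning moves. It takes $\bar e_t$ to be the sign of $\hat e_t=\tilde y_{t+1}-2u_t$, where $\tilde y$ is the measured output.

Let $T\le\infty$ be the first time at which $u_T\hat e_T<-1-2\delta$. Since $u_T\hat e_T\ge\gamma-4-\delta$, this event implies $\gamma<3-\delta$. For $t>T$ the controller applies the constant input $\bar m(1+\delta/3)$, so that $\bar m\le v_t\le3\bar m$.

Over any interval, the sum of a concatenation of codes differs from $\bar m$ times the length by at most $4\ell$. Consequently

$$\bar m-\kappa\le\Gamma_t\le3\bar m+\kappa.$$

This gives (14a) with slack $\kappa$, and $\Sigma_t\ge-\delta$.

If $t>T+\Lambda$, or if $t\ge\Lambda$ and $\gamma\ge1+\delta$, then $\Sigma_t\ge15\ell$. Since always $|e|\le5$ and $\phi_t\ge-12\ell$, (14b) and (14c) hold with slack in these cases.

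Otherwise, either all values of $v$, $e$ and $\mu$ that enter $\phi_t$ and the left side of (14b) belong to the stored past, or $\gamma<1+\delta$ and they all belong to times before $T$. In the latter case, at times $0\le j<T$,

$$|v_j-u_j|\le\delta,\qquad|e_j-\hat e_j|\le3\delta,\qquad-1-5\delta\le u_je_j\le1.$$

In both cases, (14b) holds with slack $\delta$.

For $s\ge k$, the last term of $\phi_t$ is at least $(1-v_{s-k})+(1-e_{s-k})$. For $s<k$, it is at least $4$. Thus $\phi_t$ is bounded below by a sum of at most $4\ell+2$ terms, each at least $-5\delta$.

One of these terms is at least $1-3\delta$. Indeed, either the window contains a time before $-\ell$, where $e=0$, or one of the rule's conditions fails, because the play is legal. Hence $\phi_t\ge1-30\ell\delta=0.97$, and (14c) holds with slack. ∎

### D. Proof of Theorem 3

*The origin.* Add a disturbance $\omega_t\in[-1,1]$ and store its last value, initially zero. Add $C_0(1-\omega_{t-1})$ to the larger side of each inequality in (14). For a large constant $C_0$, the origin is then interior to $\mathcal X$. Lemma 5 is unchanged, because $\omega_t=1$ is always possible and is never observed.

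*The margin.* The dimension is fixed, and all data are rationals whose numerators and denominators are $M^{O(1)}$. Also $\sum_k\|A^k\|=M^{O(1)}$. By Lemma 5, a win for Player therefore gives $\epsilon_1$-feasibility for some computable $\epsilon_1=M^{-O(1)}$.

*Observability.* Let $C$ be the output row, and fix $A'$ with $(A',C)$ observable. The observability determinant of $(A+\eta A',C)$ is a polynomial in $\eta$ of degree $n(n-1)/2$ with nonzero leading coefficient. So it is nonzero at one of the values $\eta=\eta_0/j$, $1\le j\le n^2$. Choose $\eta_0=M^{-O(1)}$ so small that $A+\eta A'$ is Schur and $\|\eta A'x\|\le\epsilon_1/3$ on $\mathcal X$.

Replace $A$ by $A+\eta A'$ and $\mathcal D$ by $\mathcal D\oplus\frac{\epsilon_1}3\mathbb B$. Up to and including a first exit from $\mathcal X$:

- every trajectory of the old instance is a trajectory of the new one;
- every trajectory of the new instance with margin $\epsilon_1/3$ is a trajectory of the old one with margin $\epsilon_1$.

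So a safe controller for the new instance is safe for the old one, and a win for Player makes the new instance $(\epsilon_1/3)$-feasible.

*Canonical form.* Change coordinates to observable canonical form. In fixed dimension, the transformation and its inverse have rational entries with numerators and denominators $M^{O(1)}$. The input-output behavior is unchanged. The resulting instance has $R=M^{O(1)}$ and margin $\epsilon=M^{-O(1)}$, and we may take $\epsilon\le1/((M+1)\ell)$.

Choose $c>0$ with $(R/\epsilon)^c=o(M)$. The proof of Theorem 2 now applies, with $\ell$ time steps per round and the outputs (15). ∎

## VII. Numerical Example

We illustrate the two mechanisms on the plant of Section VI, where $y=\gamma u+w$, $\gamma\in[1,3]$ and $|w|\le2$.

| Input $u$ | Outputs consistent with every gain | Largest $\lvert e\rvert$ among them at $\gamma=1$ |
|---|---|---|
| $1$ | $[1,\,3]$ | $1$ |
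| $0.5$ | $[-0.5,\,2.5]$ | $1.5$ |
| $0$ | $[-2,\,2]$ | $2$ |
| $-1$ | $[-3,\,-1]$ | $1$ |

After the input $0.5$, the disturbance can produce $|e|=1.5$ while revealing nothing about the gain. After the input $1$, an output of $0.9$ would already show that $\gamma\le2.9$. The convex constraint (14b) thus forces inputs close to $\pm1$ for as long as the gain stays unknown.

For the memory, take $k=3$ and ignore the damping. The weights in $\lambda_{3,t}$ at lags $1,\dots,5$ are $-3,0,1,0,-3$. Its worst-case value is therefore $2+w_{t-3}$. The same three states recover any other lag $k$ by a change of coefficients.

## VIII. Conclusion

For linear plants with polytopic constraints and disturbances, the conservatism of adaptive output feedback MPC can be reduced to any margin $\epsilon$. With one unknown scalar parameter and bounded data, the optimal memory and the logarithm of the optimal running time have exponent $1$ in $1/\epsilon$, in the worst case over fixed orders. With state measurements, both are logarithmic. Feasibility up to a margin is 2-EXPTIME-complete even for stable SISO plants with an unknown actuator gain.

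The hard instances are specially constructed, and they rely on persistent disturbances. We have not settled the disturbance-free case of [1], the sharp exponent for SISO plants or for a given order, or the optimal dependence on the number of parameters. It also remains to identify useful classes of constraints for which small conservatism can be achieved efficiently.
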